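\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}

\begin{document}

\title[Capacity and retrieval time for structured sparse patterns]{On the optimal capacity and retrieval time of Hebbian networks for structured sparse patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sparse Hebbian memories store super-polynomially many independent patterns when their interaction order grows with the size of the network. We ask what higher orders achieve when the patterns may be chosen freely, but must be retrieved from every fraction $\kappa$ of their active neurons.

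We consider the Gripon--Berrou network with $l\to\infty$ blocks of $c\to\infty$ neurons, clipped Hebbian weights and winner-take-all dynamics. For every fixed order $n\ge2$, the information-theoretic maximum of $c^{(\kappa-o(1))l}$ messages can be retrieved in $t$ steps if and only if $l^{1/t}=o(\log c)$. If $l^{1/t}/\log c\to\infty$, only $c^{o(l)}$ messages can be retrieved.

Pairwise interactions therefore attain the optimal exponent, and no fixed order moves the threshold for the retrieval time. With $\log N$ active neurons out of $N$, a pairwise network retrieves $\exp((\kappa-o(1))\log^2N)$ suitably chosen patterns in two steps. The same exponent is attained in one step if and only if the order tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

There are two classical ways to store more patterns than the Hopfield network \cite{Hop82} does. One is to use sparse patterns, as in the models of Willshaw \cite{WBL69} and of Gripon and Berrou \cite{GB11}; see \cite{GHLV16} for a rigorous comparison. The other is to couple more than two neurons at a time \cite{KH16,DHLUV17}. L\"owe and Vermet \cite{LV26} recently studied the two together. For independent patterns with about $\log N$ active neurons out of $N$, they obtain a polynomial storage scale at each fixed interaction order. At order $\kappa\log N$ they obtain $\exp((\kappa-o(1))\log^2N)$ patterns. Their theorems concern the stability of one given pattern, and they leave open the retrieval of corrupted messages in one or several steps.

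These results raise the question of what the high order is needed for. Independent patterns require many synapses simply because they carry much information (Remark~\ref{rem:indep}). To see whether higher-order interactions also make a network better at \emph{retrieval}, one has to let the patterns be chosen. At first sight they should. A pairwise network with clipped weights can reject a neuron only because it has never fired together with some neuron of the cue. In a code that meets the Singleton bound exactly, however, any two letters occur together as soon as the dimension is at least two, so that the pairwise weights reject nothing.

We answer this question for the Gripon--Berrou (GB) architecture with $l$ blocks of $c$ neurons, clipped Hebbian weights and winner-take-all dynamics. Every stored message is to be retrieved in $t$ steps from every set of $\kappa l$ of its blocks. No memory can do this for more than $c^{\lceil\kappa l\rceil}$ messages. We show that, as $l,c\to\infty$, the capacity is governed by
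\begin{equation}\label{eq:theta}
\theta:=\frac{l^{1/t}}{\log c}.
\end{equation}
At every fixed order, including order two, the optimal exponent is attained if and only if $\theta\to0$, and the exponent vanishes if $\theta\to\infty$. The critical retrieval time is thus $\log l/\log\log c$, whatever the fixed order. For $l\sim\log N$, fewer than $N^2$ binary synapses and two steps give the leading exponent that \cite{LV26} obtains for independent patterns at order $\kappa\log N$. If only one step is allowed, unbounded order is necessary and sufficient.

Large capacities for chosen patterns have been studied before. Hillar and Tran \cite{HT14} store $e^{\Theta(\sqrt N)}$ patterns robustly in a Hopfield network, and Fiete, Schwab and Tran \cite{FST14} reach an information rate of order $1/\log N$. Chaudhuri and Fiete \cite{CF17} use hidden neurons to obtain a positive rate while correcting a small fraction of errors. Super-polynomially many robust limit cycles are constructed in \cite{KKMN26}. To our knowledge, these works give neither the optimal exponent for a prescribed amount of worst-case corruption nor a lower bound on the time needed to attain it.

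The closest mathematical result is due to Gowers and Janzer \cite{GJ20}, who build on Behrend \cite{Beh46} and Ruzsa and Szemer\'edi \cite{RS78}. For fixed $r<l$ they construct graphs on $N$ vertices with $N^{r-o(1)}$ cliques of size $l$, such that every clique of size $r$ lies in at most one of them. This is essentially optimal one-step retrieval for a bounded number of blocks, and Lemma~\ref{lem:local} is a lattice version of their construction. We join many such pieces in the manner of expander codes \cite{AEL95,SS96,RS06}. The matching upper bound combines a bounded-degree version of stopping sets \cite{DPTRU02} with the random sampling idea of Katz and Trevisan \cite{KT00}.

Our positive results concern suitably structured families, not independent messages. Our bounds on the retrieval time concern clipped weights and the dynamics defined below. For arbitrary real weights we prove an upper bound only for pairwise networks and one step.

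Section~2 introduces the models, Section~3 states the results, and Section~4 contains the proofs.

\section{The models}

Write $[m]:=\{1,\ldots,m\}$. The network has $N=lc$ neurons $(a,u)$, where $a\in[l]$ is the block and $u\in[c]$. A \emph{message} is an element $x\in[c]^l$, identified with its set of active neurons $\{(a,x_a):a\in[l]\}$.

A \emph{configuration} is an element $\sigma\in([c]\cup\{*\})^l$, where $\sigma_a=*$ means that block $a$ is empty. For $K\subset[l]$, the \emph{cue} $x_K$ agrees with $x$ on $K$ and is empty elsewhere. All updates are synchronous.

\subsection{The GB model of order $n$}

Let $\F\subset[c]^l$ be the family of stored messages and let $n\ge2$. We use the weights and local fields of \cite{LV26}. For neurons from $n$ different blocks, put
\begin{equation}\label{eq:weights}
W_{(a_1,u_1),\ldots,(a_n,u_n)}
:=\mathbf 1\{\text{some }x\in\F\text{ has }x_{a_i}=u_i\text{ for all }i\le n\}.
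\end{equation}
The local field is
\begin{equation}\label{eq:field}
S_{(a,u)}(\sigma):=\sum_B W_{(a,u),((b,\sigma_b))_{b\in B}},
\end{equation}
where $B$ runs over the sets of $n-1$ nonempty blocks other than $a$.

The number of active neurons changes during retrieval. We therefore let the neurons of a block compete, as in \cite{GB11}, rather than fixing a threshold. Set
\begin{equation}\label{eq:dyn}
T_a(\sigma):=
\begin{cases}
u&\text{if }S_{(a,u)}(\sigma)>S_{(a,v)}(\sigma)\text{ for all }v\ne u,\\
\sigma_a&\text{if there is no such }u.
\end{cases}
\end{equation}
We write $T^t$ for the $t$-th iterate of $T=(T_a)_{a\in[l]}$.

\subsection{Two pairwise variants}

For $n=2$, a stronger retrieval rule is SUM-OF-MAX \cite{GB12,GHLV16}, which keeps several candidates in each block. On a cue it acts as follows. First all neurons of the empty blocks are switched on. Then, at each step, an active neuron stays active if and only if every other block contains an active neuron joined to it by a weight $1$. The message is retrieved when only its own neurons remain active.

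We also consider \emph{real pairwise networks}. They use the dynamics \eqref{eq:dyn} with the fields
\begin{equation}\label{eq:real}
S_{(a,u)}(\sigma):=h_{(a,u)}+\sum_{b\ne a,\ \sigma_b\ne *}J_{(a,u),(b,\sigma_b)},
\end{equation}
where the weights $J$ and the biases $h$ are arbitrary real numbers.

\section{Storage capacities}

Fix $\kappa\in(0,1)$, and let $t\ge1$ and $2\le n\le\kappa l$ be integers. We call $\F$ \emph{$(\kappa,t)$-retrievable at order $n$} if, with the weights \eqref{eq:weights},
\[
T^t(x_K)=x\qquad\text{for all }x\in\F\text{ and all }K\subset[l]\text{ with }|K|\ge\kappa l .
\]
Let $M_n$ be the largest size of such a family, and define the \emph{capacity exponent}
\[
\rho_n:=\frac{\log M_n}{l\log c}.
\]
All limits are taken along arbitrary sequences with $l\to\infty$ and $c\to\infty$. The number of steps $t$ may vary along the sequence, and $\theta$ is given by \eqref{eq:theta}.

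Each message is determined by any $m:=\lceil\kappa l\rceil$ of its letters. This gives the Singleton bound
\begin{equation}\label{eq:singleton}
M_n\le c^{m},\qquad\text{and hence}\qquad\limsup\rho_n\le\kappa .
\end{equation}
Giving up the block structure does not raise the exponent. Indeed, a family of $l$-subsets of $N$ neurons, each determined by any $m$ of its elements, has at most $\binom Nm/\binom lm\le(ec)^m$ members.

Our main result treats a fixed interaction order.

\begin{theorem}\label{thm:main}
Consider the GB model \eqref{eq:weights}--\eqref{eq:dyn} with fixed order $n\ge2$.
\begin{enumerate}
\item[(a)] If $\theta\to0$, then $\rho_n\to\kappa$.
\item[(b)] If $\liminf\theta>0$, then $\limsup\rho_n<\kappa$. If $t$ and $\theta$ are bounded, then $\liminf\rho_n>0$.
\item[(c)] If $\theta\to\infty$, then $\rho_n\to0$.
\end{enumerate}
\end{theorem}

In terms of the retrieval time, the theorem reads as follows.

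\begin{corollary}\label{cor:time}
Consider the same model with fixed $n\ge2$.
\begin{enumerate}
\item[(a)] Let $t_*:=\log l/\log\log c$ and fix $\eps\in(0,1)$. Then $\rho_n\to\kappa$ if $t\ge(1+\eps)t_*$, and $\rho_n\to0$ if $t\le(1-\eps)t_*$.
\item[(b)] Let $l\sim(\log N)^\alpha$, with $\alpha>0$ and $t$ fixed. Then $\rho_n\to\kappa$ if $t>\alpha$, and $\rho_n\to0$ if $t<\alpha$. If $t=\alpha$, then $\rho_n$ stays away from both $0$ and $\kappa$.
\end{enumerate}
\end{corollary}

We next allow the order to grow.

\begin{theorem}\label{thm:growing}
Consider the GB model \eqref{eq:weights}--\eqref{eq:dyn} with a varying order $2\le n\le\kappa l$.
\begin{enumerate}
\item[(a)] If $\theta$ is bounded, then $\rho_n\to\kappa$ if and only if $\theta/n\to0$.
\item[(b)] If $\theta\to\infty$ and $n=o(\log\theta)$, then $\rho_n\to0$.
\end{enumerate}
In particular, for $l\sim\log N$ and $t=1$, we have $\rho_n\to\kappa$ if and only if $n\to\infty$.
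\end{theorem}

\begin{rem}\label{rem:indep}
For $l\sim\log N$, Theorem~\ref{thm:main} gives a pairwise network that retrieves $\exp((\kappa-o(1))\log^2N)$ messages in two steps. In the regime $c\sim\log l$, in which \cite{LV26} studies the GB model, it gives
\[
\exp\Bigl((\kappa-o(1))\frac{N\log\log N}{\log N}\Bigr)
\]
messages, with critical retrieval time $(1+o(1))\log N/\log\log\log N$.

Independent messages cannot reach these scales at fixed order. In a retrievable family, each message is a function of the weights and of its first $\lceil\kappa l\rceil$ letters. There are at most $2^{N^n}$ arrays of weights. Hence $M$ independent uniform messages form a retrievable family with probability at most $2^{N^n}c^{-M\lfloor(1-\kappa)l\rfloor}$.
\end{rem}

A network need not see all the messages of such a family. Polynomially many examples suffice for it to retrieve almost all of them.

\begin{corollary}\label{cor:learn}
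Let $\F$ be $(\kappa,t)$-retrievable at order $2$, and let $x^0,\ldots,x^m$ be independent samples from any distribution on $\F$. Build the pairwise weights \eqref{eq:weights} from $x^1,\ldots,x^m$ only. With probability at least $1-N^2/(2m)$, this network retrieves $x^0$ in $t$ steps from every cue of at least $\kappa l$ blocks.
\end{corollary}

The last two results concern the pairwise variants. The first shows that the threshold is the same for SUM-OF-MAX.

\begin{theorem}\label{thm:som}
Define $\rho^{\mathrm{SoM}}$ like $\rho_2$, with SUM-OF-MAX in place of $T$. Then $\rho^{\mathrm{SoM}}\to\kappa$ if $\theta\to0$, and $\rho^{\mathrm{SoM}}\to0$ if $\theta\to\infty$.
\end{theorem}

With other weights, the same families are also protected against wrong letters. On the other hand, no choice of pairwise weights goes beyond the scale $\exp(\Theta(\log^2N))$ in one step.

\begin{theorem}\label{thm:real}
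Consider real pairwise networks, defined by \eqref{eq:dyn} and \eqref{eq:real}.
\begin{enumerate}
\item[(a)] If $\theta\to0$, there are families of $c^{(\kappa-o(1))l}$ messages and symmetric nonnegative integer weights with the following property. Every configuration obtained from a message by changing $e$ blocks and emptying $f$ blocks, where $2e+f\le(1-\kappa)l$, is mapped to that message in $t$ steps.
\item[(b)] If a network retrieves each of $M$ messages in one step from every cue of at least $\kappa l$ blocks, then
\[
M\le 2c^{\,m},\qquad m:=\bigl\lceil 8(1-\kappa)^{-2}\log(4N^2)\bigr\rceil .
\]
The largest such $M$, over all block sizes and all networks with at most $N$ neurons, is $\exp(\Theta(\log^2N))$, with constants depending on $\kappa$.
\end{enumerate}
\end{theorem}

\section{Proofs}

Throughout, $\delta:=1-\kappa$. We begin by describing how the dynamics acts on cues.

Fix $x\in\F$. A neuron $(a,u)$ is \emph{false} if $u\ne x_a$. A \emph{witness} against it is a set $B\subset[l]\setminus\{a\}$ of $n-1$ blocks such that
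\[
W_{(a,u),((b,x_b))_{b\in B}}=0 .
\]
In the configuration $x_K$, every summand in the field of $(a,x_a)$ equals $1$. Hence no false neuron can win its block, and we obtain:
\begin{itemize}
\item[(W)] $T(x_K)=x_{K'}$, where $K'$ consists of $K$ and of those blocks in which every false neuron has a witness contained in $K$.
\end{itemize}
The set $K'$ increases with $K$. Moreover, a witness contained in $K$ can be enlarged inside $K$ to a witness for any higher order up to $|K|$. Therefore
\begin{equation}\label{eq:mono}
M_n\le M_{n'}\qquad\text{for }2\le n\le n'\le\kappa l .
\end{equation}

The theorems will follow from a lower bound and an upper bound on $\rho_n$. The lower bound needs two lemmas. The first provides a short code, close to the Singleton bound, in which wrong letters are detected by pairs.

\begin{lemma}\label{lem:local}
Let $1\le r\le k$. There are arbitrarily large alphabets $\Sigma$, of size $q$, and sets $\G\subset\Sigma^{k+1}$ with $|\G|\ge q^{r-1}$ and the following property. For every $y\in\G$, every position $i$ and every letter $v\ne y_i$, there are at most $r-1$ positions $j\ne i$ such that some word of $\G$ has $v$ in position $i$ and $y_j$ in position $j$.
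\end{lemma}

\begin{proof}
Let $R:=r(k+1)^r$ and $L:=2R^{r-1}$. For a large integer $D$, put $\Sigma:=[RL]^D\subset\mathbb R^D$. To vectors $w_1,\ldots,w_r\in[L]^D$ we assign the word
\[
y_i:=\sum_{s=1}^r i^{s-1}w_s\in\Sigma,\qquad i=1,\ldots,k+1 .
\]
By Lagrange interpolation this map is injective, and each $y_i$ is a linear combination of any $r$ of the other letters.

The Gram matrix of $w_1,\ldots,w_r$ takes at most $(DL^2)^{r^2}$ values. Let $\G$ consist of the words belonging to the most frequent value. For large $D$,
\[
|\G|\ge\frac{L^{Dr}}{(DL^2)^{r^2}}=\frac{2^D}{(DL^2)^{r^2}}\,q^{r-1}\ge q^{r-1}.
\]
Each inner product $\langle y_i,y_j\rangle$ has the same value for all $y\in\G$.

Suppose that $v$ occurs in position $i$ together with $y_j$ for $r$ positions $j\neq i$. Then $|v|^2=|y_i|^2$, and $\langle v-y_i,y_j\rangle=0$ for these $j$. It follows that $v-y_i$ is orthogonal to $y_i$. Thus $|v|^2=|y_i|^2+|v-y_i|^2$, and $v=y_i$.
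\end{proof}

The second lemma tells us where to place copies of the short code. Fix $0<\eps<\kappa/8$ and put $\eta:=\eps^2/2$. A \emph{damage} is a function $\omega:[l]\to\{0,1,2\}$ with
\[
|\omega|:=\sum_a\omega(a)\le\delta l .
\]
Suppose that we are given $d$ partitions of $[l]$ into \emph{groups} of size $k$ or $k+1$. A group is \emph{bad} for $\omega$ if the sum of $\omega$ over it exceeds $(\delta+\eps)k$. A block is \emph{bad} if its group is bad in at least $\eta d$ of the partitions. All other groups and blocks are \emph{good}.

\begin{lemma}\label{lem:partitions}
There are constants $C$ and $k_0$, depending only on $\kappa$ and $\eps$, with the following property. For every $k\ge k_0$ and all $l,d$ that are sufficiently large in terms of $k,\kappa,\eps$, the partitions can be chosen so that every damage $\omega$ has at most $C|\omega|/(dk)$ bad blocks.
\end{lemma}

\begin{proof}
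Take $d$ independent uniform orderings of $[l]$, and cut each of them into intervals of lengths $k$ and $k+1$. This is possible for $l\ge k^2$. Choose $\beta>0$ so small that $(k+1)\beta\le\eps/4$ and $4eks/\eta\le(s/e)^{1/2}$ for all $0<s\le\beta$.

Let $Y\subset[l]$ have size $1\le y\le\beta l$. Call a pair $(j,a)\in[d]\times Y$ a \emph{repeat} if, in the $j$-th partition, $a$ shares its group with a smaller element of $Y$. Otherwise call it \emph{fresh}.

Reveal the positions of the elements of $Y$ one at a time. Each pair is a repeat with conditional probability at most $2ky/l$. Hence, for $\eta d\ge12$, the probability of at least $\eta dy/2$ repeats is at most
\[
\Bigl(\frac{4eky}{\eta l}\Bigr)^{\eta dy/2}\le\Bigl(\frac y{el}\Bigr)^{3y}.
\]
There are at most $(el/y)^y$ sets of size $y$, and $\sum_{y\ge1}e^{-2y}<1/5$. So with probability at least $4/5$, every such $Y$ has fewer than $\eta dy/2$ repeats.

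Now fix a damage with $z:=|\omega|\ge1$ and a set $Y$ of size $y:=\lceil Cz/(dk)\rceil$, where $C$ is chosen below. For large $l$ and $d$ we have $y\le\min(z,\beta l)$. This time, reveal the entire groups of the fresh pairs, in order.

Given the past and the size of the next group, the partners of its element $a\in Y$ are at most $k$ blocks, drawn without replacement from a pool of at least $(1-\eps/4)l$ blocks. The mean of $\omega/2$ on this pool is at most
\[
p:=\frac{z}{2(1-\eps/4)l}\le\frac{\delta+\eps/3}{2}.
\]
If the group is bad and $k\ge6/\eps$, the sum of $\omega/2$ over the partners exceeds $p'k$, where $p':=(\delta+2\eps/3)/2$. By Hoeffding's bound, which remains valid for sampling without replacement \cite[Theorems 1 and 4]{Hoe63}, this has conditional probability at most $e^{-kH}$, where
\[
H:=p'\log\frac{p'}{p}+(1-p')\log\frac{1-p'}{1-p}.
\]
Since $p\le p'-\eps/6$ and $p\le z/l$, we have $H\ge\gamma\log(el/z)$ for some $\gamma=\gamma(\kappa,\eps)>0$.

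Put $C:=20/(\gamma\eta)$ and assume $k\ge4/(\gamma\eta)$. The probability that at least $\eta dy/2$ fresh pairs have a bad group is at most
\[
2^{dy}\Bigl(\frac z{el}\Bigr)^{\gamma\eta kdy/2}
\le\Bigl(\frac z{el}\Bigr)^{\gamma\eta kdy/4}
\le\Bigl(\frac z{el}\Bigr)^{5z}.
\]
For given $z$ there are at most $\binom{2l}z\le(el/z)^{2z}$ damages and, as $y\le z$, at most $(el/z)^z$ sets $Y$. So with probability at least $4/5$, this event occurs for no pair $(\omega,Y)$.

Fix partitions having both properties. If all blocks of a set $Y$ of size $y=\lceil C|\omega|/(dk)\rceil\ge1$ were bad, at least $\eta dy$ pairs would have a bad group. Then at least $\eta dy/2$ of these pairs would be repeats, or at least $\eta dy/2$ would be fresh. Both are excluded. For $\omega=0$ there are no bad blocks.
\end{proof}

We can now prove the lower bound.

\begin{proposition}\label{prop:lower}
For $0<\eps<\kappa/8$ there is a constant $A=A(\kappa,\eps)$ such that, for every $n\ge2$ and all $l,c$ that are sufficiently large in terms of $n,\kappa,\eps$,
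\[
\theta\le n/A\qquad\text{implies}\qquad\rho_n\ge\kappa-7\eps .
\]
\end{proposition}

\begin{proof}
Take $C$ and $k_0$ from Lemma~\ref{lem:partitions}, and put
\[
k:=\max(k_0,n),\qquad r:=\lfloor(\kappa-2\eps)k\rfloor .
\]
After enlarging $k_0$, we may assume that $\eps k_0\ge1$ and $r/(k+1)\ge\kappa-3\eps$. Note that
\begin{equation}\label{eq:slack}
k-r-(\delta+\eps)k\ge\eps k\ge1 .
\end{equation}

\emph{The short code.} If $n\le k_0$, take $\G\subset\Sigma^{k+1}$ from Lemma~\ref{lem:local}, with $q\ge2^{1/\eps}$. If $n>k_0$, take $q:=\lceil2^{1/\eps}\rceil$, and let $\G\subset\Sigma^{k+1}$ be a maximal set of words any two of which agree in fewer than $r$ positions. In this case $r\le n-1$, and maximality gives $|\G|\ge q^r2^{-(k+1)}$.

In both cases $q\le q_0$ for some $q_0=q_0(\kappa,\eps)$, we have $|\G|\ge q^{r-\eps(k+1)}$, and the following holds:
\begin{itemize}
\item[(P)] Let $y\in\G$, let $v\ne y_i$, and let $I$ be a set of $r$ positions other than $i$. Then there is $I'\subset I$ with $|I'|\le n-1$ such that no word of $\G$ has $v$ in position $i$ and agrees with $y$ on $I'$.
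\end{itemize}
In particular, a word of $\G$ is determined by any $r$ of its letters.

\emph{The messages.} Let $d:=\lfloor\log c/\log q\rfloor$. In each block, label $q^d$ of the neurons by the elements of $\Sigma^d$. Take $d$ partitions as in Lemma~\ref{lem:partitions}, and order each group.

Choose a word of $\G$ for every group of every partition. This choice defines a message: if $a$ is the $i$-th block of its group in the $j$-th partition, then the $j$-th coordinate of $x_a\in\Sigma^d$ is the $i$-th letter of the word of that group. Different choices give different messages, because $r\le k$. We obtain at least
\[
|\G|^{dl/(k+1)}\ge q^{(\kappa-4\eps)dl}
\]
messages.

Let $\I\subset\Sigma^d$ be a maximal set with pairwise Hamming distances at least $\eps d$. Its density is at least $2^{-d}q^{-\eps d}\ge q^{-2\eps d}$. Identify $\Sigma$ with $\mathbb Z/q\mathbb Z$ in any way, and let $\I_1,\ldots,\I_l$ be independent uniform translates of $\I$. Keep those messages for which $x_a\in\I_a$ for all $a$. Each message is kept with probability at least $q^{-2\eps dl}$. Hence, for some choice of the translates and for large $c$, the remaining family $\F$ satisfies
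\[
|\F|\ge q^{(\kappa-6\eps)dl}\ge c^{(\kappa-7\eps)l}.
\]

\emph{Retrieval.} Let $x\in\F$ and $|K|\ge\kappa l$, and let $\omega$ be the indicator function of the empty blocks. We claim that one step fills every good empty block $a$.

Let $(a,u)$ be false. If $u\notin\I_a$, this neuron belongs to no message, and any $n-1$ blocks of $K$ form a witness. Otherwise $u$ and $x_a$ differ in at least $\eps d>\eta d$ coordinates. For one of these coordinates $j$, the group of $a$ in the $j$-th partition is good. By \eqref{eq:slack}, this group contains at least $r$ blocks of $K$. By (P), there are at most $n-1$ of them such that no message contains $(a,u)$ and agrees with $x$ on these blocks. Enlarging this set inside $K$ gives a witness. The claim now follows from (W).

By Lemma~\ref{lem:partitions}, each step multiplies the number of empty blocks by at most $C/(dk)$. Put $A:=4C\log q_0$. Since $d\ge\log c/(2\log q_0)$ and $k\ge n$, the assumption $\theta\le n/A$ yields
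\begin{equation}\label{eq:contract}
\frac{2C}{dk}\le\frac{A}{n\log c}\le l^{-1/t}.
\end{equation}
After $t$ steps at most $\delta<1$ blocks are empty, that is, none.
\end{proof}

We turn to the upper bound. Fast retrieval forces false neurons to have many witnesses. A small random part of a message then rules out most false neurons, which gives the message a short description.

Assume $\delta l\ge1$, and define the integer $\Delta\ge0$ by $\Delta+1:=\bigl\lfloor\lfloor\delta l\rfloor^{1/t}\bigr\rfloor$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,
\begin{equation}\label{eq:Delta}
(\Delta+1)^t\le\delta l
\qquad\text{and}\qquad
\Delta+1\ge\frac\delta4\,l^{1/t}=\frac{\delta\theta}4\log c .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $2\le n\le\kappa l$, $\delta l\ge1$ and $0<\tau<\kappa/2$. Then
\[
\rho_n\le\kappa-(\kappa-2\tau)\min\Bigl\{1,\frac{\delta\tau^{n-1}\theta}{4(n-1)}\Bigr\}
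+\frac1l+\frac{\log(4/\tau)}{\log c}.
\]
\end{proposition}

\begin{proof}
Let $\F$ be $(\kappa,t)$-retrievable at order $n$, and fix $x\in\F$. Call a nonempty set $U\subset[l]$ a \emph{trap} if every block $a\in U$ has a false neuron $v_a$ and a set $C_a\subset U$, with $|C_a|\le\Delta$, that meets every witness against $v_a$.

\emph{There is no trap.} Suppose that $U$ is one. Pick $a_0\in U$, and set
\begin{equation}\label{eq:Z}
Z_0:=\{a_0\},\qquad Z_{s+1}:=Z_s\cup\bigcup_{a\in Z_s}C_a .
\end{equation}
By \eqref{eq:Delta} we have $|Z_t|\le\delta l$, so we may start from the cue in which exactly the blocks of $Z_t$ are empty.

We show by induction that all blocks of $Z_{t-s}$ are still empty after $s$ steps. Assume this for some $s<t$, and let $a\in Z_{t-s-1}$. Then $a$ and all blocks of $C_a$ are empty after $s$ steps. Hence $v_a$ has no witness among the nonempty blocks, and $a$ stays empty by (W). In particular, $a_0$ is empty after $t$ steps, which is a contradiction.

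\emph{An ordering of the blocks.} As no set is a trap, we can remove blocks one at a time to obtain an ordering $a_1,\ldots,a_l$ with the following property. For every $j$ and every false neuron $v$ of block $a_j$, no set of at most $\Delta$ blocks of $U_j:=\{a_j,\ldots,a_l\}$ meets all witnesses against $v$.

Fix such a neuron $v$, and consider the traces $B\cap U_j$ of its witnesses $B$. Suppose that none is empty. Then the union of a maximal disjoint collection of traces meets every witness, so it has at least $\Delta+1$ elements. Thus either some trace is empty, or there are at least $(\Delta+1)/(n-1)$ disjoint traces.

Let $Q\subset[l]$ contain each block independently with probability $\tau$. Say that $v$ \emph{survives} if it has no witness contained in $Q\cup\{a_1,\ldots,a_{j-1}\}$. By \eqref{eq:Delta}, this has probability at most
\[
(1-\tau^{n-1})^{(\Delta+1)/(n-1)}\le c^{-\gamma},
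\qquad\gamma:=\min\Bigl\{1,\frac{\delta\tau^{n-1}\theta}{4(n-1)}\Bigr\}.
\]
Call a block \emph{exceptional} if more than $\Lambda:=c^{1-\gamma}/\tau$ of its false neurons survive. By Markov's inequality, each block is exceptional with probability at most $\tau$. Hence, for some realization of $Q$, there is a set $K_0$ of exactly $m_0:=\lfloor2\tau l\rfloor$ blocks that contains $Q$ and all exceptional blocks.

\emph{Counting.} Given a cue $x_K$, call a neuron $v$ of an empty block a \emph{candidate} if $W_{v,((b,x_b))_{b\in B}}=1$ for all $B\subset K$ of size $n-1$. The neurons of $x$ in the empty blocks are candidates, and the set of candidates depends only on $x_K$ and the weights.

If $K_0\subset K\ne[l]$, some empty block has at most $1+\Lambda$ candidates. Indeed, let $a_j$ be the first block of the ordering outside $K$. It is not exceptional, and $K$ contains $Q\cup\{a_1,\ldots,a_{j-1}\}$.

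We can therefore describe $x$ as follows. First give $K_0$ and $x_{K_0}$. Then repeatedly take the empty block with the fewest candidates, breaking ties by the index of the block, and say which candidate belongs to $x$. This rule does not use the ordering $a_1,\ldots,a_l$, so the ordering need not be described. Stop when $m:=\lceil\kappa l\rceil$ blocks are known, since these determine $x$ within $\F$. It follows that
\[
|\F|\le2^lc^{m_0}(1+\Lambda)^{m-m_0}\le(4/\tau)^l\,c^{\,m-\gamma(m-m_0)} .
\]
As $m\le\kappa l+1$ and $m-m_0\ge(\kappa-2\tau)l$, the proposition follows.
\end{proof}

We now deduce the results of Section~3 in the order in which they were stated.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from \eqref{eq:singleton} and Proposition~\ref{prop:lower}, since $\eps$ is arbitrary. The first assertion of (b) follows from Proposition~\ref{prop:upper} with $\tau=\kappa/4$. If $\theta\to\infty$, the same proposition gives $\limsup\rho_n\le2\tau$ for every $\tau\in(0,\kappa/2)$, which proves (c).

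For the second assertion of (b), we may assume $n=2$ by \eqref{eq:mono}. Let $A:=A(\kappa/2,\kappa/28)$ and
\[
l':=\min\bigl\{l,\lfloor(2\log c/A)^t\rfloor\bigr\}.
\]
Since $t$ and $\theta$ are bounded, $l'/l$ is bounded away from zero. Proposition~\ref{prop:lower} gives a $(\kappa/2,t)$-retrievable family of at least $c^{\kappa l'/4}$ messages on $l'$ blocks.

Divide $[l]$ into $l'$ nonempty classes of size at most $2l/l'$, and write the $j$-th letter of a message into all blocks of the $j$-th class. A cue of at least $\kappa l$ blocks meets at least $\kappa l'/2$ classes. A nonempty block is a witness against every false neuron in the other blocks of its class. Between different classes, the witnesses are those of the smaller network. By (W) and induction, for every $s\ge1$, each class that is known after $s$ steps of the smaller network is completely filled after $s$ steps of the larger one. Hence $\rho_2\ge\kappa l'/(4l)$.
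\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We have $\theta=(\log c)^{t_*/t-1}$, which gives (a). In (b) we have $\log c\sim\log N$, and so $\theta\sim(\log N)^{\alpha/t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Let $\theta$ be bounded, and suppose that $\theta/n\to0$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity. In the first case $\theta\to0$, and Theorem~\ref{thm:main}(a) applies. In the second case, fix $\eps$ and an order $n_0\ge\max\{2,A(\kappa,\eps)\sup\theta\}$. By \eqref{eq:mono} and Proposition~\ref{prop:lower}, eventually $\rho_n\ge\rho_{n_0}\ge\kappa-7\eps$.

Conversely, suppose that $\theta/n$ is bounded away from zero along a subsequence. Along it, $n$ is bounded and $\liminf\theta>0$. Theorem~\ref{thm:main}(b) then shows that $\rho_n$ does not tend to $\kappa$. This proves (a).

Under the assumptions of (b), $\tau^{n-1}\theta/(n-1)\to\infty$ for every fixed $\tau$. Proposition~\ref{prop:upper} gives $\limsup\rho_n\le2\tau$, and (b) follows. Finally, $l\sim\log N$ and $t=1$ imply $\theta\to1$, so the last assertion is a case of (a).
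\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
At most $\binom N2$ of the $m+1$ samples contain a pair of neurons that occurs in no other sample. By exchangeability, with probability at least $1-\binom N2/(m+1)$ every pair of neurons of $x^0$ has weight $1$ in the learned network. On this event, (W) holds for $x^0$. The learned weights are at most those generated by $\F$, so every witness in the network of $\F$ is a witness in the learned network. Retrieval is therefore at least as fast.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:som}]
For $n=2$ a witness is a single block. Under SUM-OF-MAX the neurons of the message always remain active. By induction, every block that $T$ fills within $s$ steps contains no active false neuron after $s$ steps of SUM-OF-MAX. Hence $\rho^{\mathrm{SoM}}\ge\rho_2$. Together with the Singleton bound, this proves the first assertion.

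Now let $\theta\to\infty$, and let $\F$ be retrieved by SUM-OF-MAX in $t$ steps. Call a neuron \emph{heavy} for $x\in\F$ if it is false and has more than $\Delta$ witnesses.

We claim that every $x'\in\F\setminus\{x\}$ contains a neuron that is heavy for $x$. Suppose not. Let $U:=\{a:x'_a\ne x_a\}$, and for $a\in U$ let $C_a$ be the set of witnesses against $(a,x'_a)$. Then $|C_a|\le\Delta$, and $C_a\subset U$ because $x'$ is stored. Define $Z_s$ by \eqref{eq:Z}, and empty the blocks of $Z_t$ in $x$. The neuron $(a,x'_a)$ is joined to $(b,x'_b)$ for $b\in C_a$, and to $(b,x_b)$ for every other $b\ne a$. By induction, it is active after $s$ steps whenever $a\in Z_{t-s}$. So retrieval fails, and the claim is proved.

Fix $\tau\in(0,1)$, and let $Q$ contain each block independently with probability $\tau$. Let $H_x$ be the set of neurons that are heavy for $x$ and have no witness in $Q$. By \eqref{eq:Delta}, eventually
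\[
\mathbb E|H_x|\le lc\,e^{-\tau(\Delta+1)}\le l/4 .
\]
By Markov's inequality, $|H_x|\le l$ and $|Q|\le2\tau l$ hold together with probability at least $1/4$. Hence there is a set $Q$ with $|Q|\le2\tau l$ for which at least $|\F|/4$ messages satisfy $|H_x|\le l$.

Sort these messages into classes according to their restriction to $Q$. If $x\ne x'$ belong to the same class, then no neuron of $x'$ has a witness in $Q$ with respect to $x$. By the claim, $x'\cap H_x\ne\emptyset$. On the other hand, $x\cap H_x=\emptyset$.

Bollob\'as' theorem \cite{Bol65} states that a system of pairs of sets $(A_i,B_i)$, with $|A_i|,|B_i|\le l$ and with $A_i\cap B_j=\emptyset$ exactly when $i=j$, has at most $\binom{2l}l$ members. Each class therefore has at most $4^l$ elements. Thus $|\F|\le4^{l+1}c^{2\tau l}$, and $\limsup\rho^{\mathrm{SoM}}\le2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
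(a) Fix $\eps$, and take the family constructed in Proposition~\ref{prop:lower} for $n=2$. Set $h=0$. For $a\ne b$, $u\in\I_a$ and $v\in\I_b$, let $J_{(a,u),(b,v)}$ be the number of $j\in[d]$ with the following two properties: $a$ and $b$ share a group in the $j$-th partition, and some word of $\G$ has the letters $u_j$ and $v_j$ in the positions of $a$ and $b$. All other weights are $0$.

Given a message $x$ and a configuration $\sigma$, let $\omega(b)$ be $0$, $1$ or $2$ according to whether block $b$ is correct, empty or wrong. Assume that $|\omega|\le\delta l$. Let $a$ be a good block and let $u\in\I_a\setminus\{x_a\}$. We compare the fields of $(a,x_a)$ and $(a,u)$ one partition at a time.

If $u$ and $x_a$ have the same $j$-th coordinate, the $j$-th partition contributes equally to both fields. Suppose that the coordinates differ and that the group of $a$ is good, with $e'$ wrong and $f'$ empty blocks other than $a$. This group contributes at least $k-1-e'-f'$ to the field of $(a,x_a)$. By Lemma~\ref{lem:local}, it contributes at most $r-1+e'$ to the field of $(a,u)$. By \eqref{eq:slack}, the difference is at least $\eps k$. A bad group lowers the difference by at most $k$. Therefore
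\[
S_{(a,x_a)}(\sigma)-S_{(a,u)}(\sigma)\ge(\eps-\eta)d\,\eps k-\eta dk>0 .
\]
The neurons outside $\I_a$ have field $0$, while each good group contributes a positive amount to the field of $(a,x_a)$.

So every good block is correct after one step. By Lemma~\ref{lem:partitions}, the new damage has total at most $2C|\omega|/(dk)$, and by \eqref{eq:contract} it vanishes after $t$ steps. Letting $\eps$ tend to $0$ sufficiently slowly proves (a).

(b) We may assume $\delta l\ge2$, since otherwise $l\le m$. For two different neurons $(a,u),(a,v)$ of the same block and a message $x$, define $p(x)\in\mathbb R^l$ by $p_a(x):=0$ and
\[
p_b(x):=J_{(a,u),(b,x_b)}-J_{(a,v),(b,x_b)},\qquad b\ne a .
\]
Draw $m$ blocks independently and uniformly. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} shows that, with probability at least $1-2e^{-m\delta^2/8}$, the empirical distribution function of the sampled entries of $p(x)$ is uniformly within $\delta/4$ of that of all $l$ entries. Call the sample \emph{accurate} for $x$ if this holds for all pairs of neurons. There are at most $N^2$ pairs, so the sample is accurate for $x$ with probability at least $1/2$. Fix a sample that is accurate for at least $M/2$ messages.

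Suppose that two of these messages, $x\ne x'$, agree on the sample. Choose $a$ with $u:=x_a\ne v:=x'_a$. The distribution functions of $p(x)$ and $p(x')$ differ by at most $\delta/2$. Put $g:=\lfloor\delta l/2\rfloor$. For $j\le l-g$, the $j$-th smallest entry of $p(x)$ is then at most the $(j+g)$-th smallest entry of $p(x')$.

Let $K$ be the set of positions of the $l-g$ smallest entries of $p(x)$, and let $K'$ be that of the $l-g$ largest entries of $p(x')$. Remove $a$ from both sets, which does not change the sums of the entries. Both sets still have at least $\kappa l$ elements, and
\[
S_{(a,u)}(x_K)-S_{(a,v)}(x_K)\le S_{(a,u)}(x'_{K'})-S_{(a,v)}(x'_{K'}).
\]
One-step retrieval requires the left side to be positive and the right side to be negative. This contradiction shows that $M/2\le c^m$.

In particular, $\log M=O(\log^2N)$. For the matching lower bound, apply Proposition~\ref{prop:lower} with $n=2$, $t=1$, $\eps=\kappa/14$, $l=\lfloor\log N/A\rfloor$ and $c=\lfloor N/l\rfloor$.
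\end{proof}

\begin{rem}
Proposition~\ref{prop:lower} does not require $c\to\infty$. For a sufficiently large constant $c$ and $t=\lceil\log l\rceil$, it gives a pairwise Hebbian network without hidden neurons that retrieves $c^{(\kappa-7\eps)N/c}$ messages, a number exponential in $N$. The constants are large, and we have not tried to optimize them.
\end{rem}

\begin{rem}
Several questions remain open. We do not know the value of $\rho_n$ when $\theta$ tends to a positive constant. We have not determined $\rho_n$ when $\theta\to\infty$ and $n$ is at least of order $\log\theta$; for $t=1$ this is closely related to the query complexity of locally correctable codes of positive rate. Finally, we do not know how far real weights can shorten the retrieval time below $\log l/\log\log c$.
\end{rem}

\end{document}
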